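\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\begin{frontmatter}

\title{Weight-balanced partitioning with boundedly many pieces per cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent We study partitions of a linearly ordered set of divisible items into $p$ clusters, where each cluster weighs the items by $s$ features of its own. We prove that every cluster $i$ can be given exactly a prescribed share $\alpha_i$ of each of its features in at most $\gamma(s)\lceil p\alpha_i\rceil$ intervals, where $\gamma$ is a polynomial. For equal shares, the number of pieces of each cluster is thus independent of the number of items and of the number of clusters. The dependence on $p$ and $\alpha_i$ is best possible. For fixed $s$, the partition is found in deterministic polynomial time, with the number of clusters and arbitrary rational weights as part of the input. If items may not be split, each feature is met up to $2s$ times its largest weight on an item.

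We conclude with an algorithm for land consolidation with any number of farmers and arbitrary lower and upper bounds. Up to the same deviation, it matches the least-squares cost of the best solution that has $r$ pieces along a given route through the lots, and it uses $r+O_s(\sqrt{rp}+p)$ pieces.
\end{abstract}

\begin{keyword}
constrained clustering \sep land consolidation \sep necklace splitting \sep fair division \sep expanders

\MSC[2020] 90C27 \sep 90C90 \sep 91B32 \sep 52A35
\end{keyword}

\end{frontmatter}

\section{Introduction}

Many partitioning problems ask for clusters that are balanced with respect to several criteria and that do not fall apart into many fragments. These two wishes are in conflict. Balance is easy to obtain by giving every cluster a little of everything, which is the most fragmented solution there is. We ask how much fragmentation the balancing forces on a single cluster, and whether a partition with little fragmentation can be found efficiently. The question comes from {\em land consolidation} \cite{bbg-14}, in the form studied by Borgwardt and Onn \cite{bo-16}.

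\subsection{Land consolidation}

In a land consolidation, $n$ lots are redistributed among $p$ farmers whose holdings have become scattered. A farmer takes part only if his totals in $s$ features, such as area, soil quality and subsidies, stay close to given values. What a lot contributes to these totals may depend on who receives it. The purpose of the process is that each farmer ends up with a few connected pieces of land.

Borgwardt and Onn \cite{bo-16} gave a model that balances several farmer-dependent features at once, and solved it in polynomial time by $n$-fold integer programming. Their result requires a fixed number of farmers and weights from a fixed finite set. Connectivity enters only indirectly, through a least-squares objective that draws lots toward the farmsteads, and there is no guarantee on the number of pieces. This leaves a basic question open: can {\em every} farmer be promised a number of pieces that depends on the number of features, but not on the size of the region or on the number of other participants?

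If the lots are ordered along a route and the targets are shares of the total, this is a question about dividing an interval. For one nonnegative feature, equal shares and lower bounds only, one interval per cluster suffices \cite{ds-61}. For unequal shares, $3p-4$ cuts suffice in total \cite{cns-20}, and $2p-2$ can be necessary \cite{s-19}. If all clusters have the same $s$ features and equal shares, Alon's necklace splitting theorem \cite{a-87} gives $s(p-1)$ cuts; see \cite{jpz-19} for versions in which the pieces are spread evenly over the clusters. The total number of cuts for one private feature together with equal lengths is studied in \cite{krs-26}.

The closest earlier result for several cluster-dependent features is due to Segal-Halevi and Nitzan \cite{sn-19}, who divide a cake among families whose members have their own valuations. They apply the theorem of Stromquist and Woodall \cite{sw-85} recursively and obtain $O(sp\log p)$ pieces in total. This bound grows with $p$ even on average over the clusters. It also comes without an efficient algorithm, because the first step of the recursion balances all $sp$ features simultaneously. The polynomial-time method of Alon and Graur \cite{ag-20} for such a step loses a factor that is logarithmic in the number of items or in the accuracy.

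\subsection{Our contributions}

We answer the above question affirmatively for lots along a route. For equal shares, every cluster can be given exactly its share of each of its features in at most $\gamma(s)$ intervals. A cluster whose share is $t\geq 1$ times the average needs $\lceil t\rceil$ times as many, and such a factor cannot be avoided. For fixed $s$, the partition can be computed in polynomial time for any number of clusters and any rational weights. To our knowledge, neither the bound for individual clusters nor the algorithm was known even for $s=2$.

In Section 2, we introduce the model and state these results. Section 3 contains the proofs. The main step is to cut the items into cells and to find an exact fractional assignment in which each cluster uses boundedly many cells and each cell is used by boundedly many clusters. What remains are separate problems with a bounded number of constraints. In Section 4, we return to land consolidation with the general bounds and the least-squares objective of \cite{bo-16}, and approximately minimize the total number of pieces.

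\section{Model and results}

There are $n$ items, in a given linear order, and $p$ clusters. As in \cite{bo-16}, item $j$ contributes a vector $W_i^j\in\mathbb{Q}^s$ if it is assigned to cluster $i$. The entries may have either sign.

We begin with divisible items. Identify item $j$ with the interval $(j-1,j]$. For a finite union of intervals $U\subset(0,n]$, let
$$W_i(U)=\sum_{j=1}^n \bigl|U\cap(j-1,j]\bigr|\,W_i^j ,$$
where $|\cdot|$ denotes length. A {\em division} is a partition $(U_1,\dots,U_p)$ of $(0,n]$ into finite unions of intervals. Given rational shares $\alpha_1,\dots,\alpha_p\geq0$ with sum $1$, the division is {\em exact} if
$$W_i(U_i)=\alpha_i\,W_i((0,n])\qquad\bigl(i\in[p]\bigr).$$
Our main result is the following.

\begin{theorem}\label{thm:main}
There is a polynomial $\gamma$ such that for all $n,p,s$, all weights and all shares there is an exact division in which each $U_i$ consists of at most $\gamma(s)\lceil p\alpha_i\rceil$ intervals. For fixed $s$, such a division can be computed in deterministic polynomial time.
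\end{theorem}

Only the factor $\gamma(s)$ can be improved, as a variant of an example in \cite{s-19} shows. Let $p\geq2$, let all shares be positive, and fix a cluster $i$. Take $2s(p-1)$ items. The $s(p-1)$ features of the other clusters are the indicators of the single even items. The features of cluster $i$ are the indicators of $s$ nonempty classes that partition the odd items. In an exact division, a part of every even item goes to another cluster, so no interval of $U_i$ meets two odd items. But $U_i$ meets every class and covers length $\alpha_is(p-1)$ of the odd items. Hence it has at least $\max\{s,\alpha_is(p-1)\}\geq \frac s4\lceil p\alpha_i\rceil$ intervals.

Since the bound does not depend on $n$, it carries over to measures.

\begin{theorem}\label{thm:measures}
Let $\mu_{ik}$, for $i\in[p]$ and $k\in[s]$, be finite, non-atomic, signed Borel measures on $[0,1]$, and let $\alpha_1,\dots,\alpha_p\geq0$ be reals with sum $1$. Then $[0,1]$ has a partition $(U_1,\dots,U_p)$ such that $\mu_{ik}(U_i)=\alpha_i\mu_{ik}([0,1])$ for all $i,k$, and each $U_i$ consists of at most $\gamma(s)\lceil p\alpha_i\rceil$ intervals.
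\end{theorem}

In the language of \cite{sn-19}, any number of equally entitled families of bounded size have a unanimously proportional division with boundedly many intervals for each family.

Finally, we turn to indivisible items, to shares that vary from place to place, and to costs $c_i^j\in\mathbb{Q}$ for assigning item $j$ to cluster $i$. A {\em run} is a set of consecutive items. A {\em plan} is a nonnegative matrix $x\in\mathbb{Q}^{p\times n}$ whose columns sum to $1$; its cost is $\sum_{i,j}c_i^jx_{ij}$. Suppose that the items are split into runs, called {\em zones}, on each of which the columns of $x$ agree. We write $x_{iZ}$ for the share of cluster $i$ in zone $Z$, and $p_Z$ for the number of clusters with $x_{iZ}>0$. Let $\Delta_i\in\mathbb{Q}^s$ list, for each feature of cluster $i$, its largest absolute value on an item.

\begin{theorem}\label{thm:plans}
Suppose $s$ is fixed. Given a plan $x$ and its zones, one can compute in polynomial time a partition $(\pi_1,\dots,\pi_p)$ of the items whose cost is at most that of $x$, such that
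$$\Bigl|\sum_{j\in\pi_i}W_i^j-\sum_{j=1}^n x_{ij}W_i^j\Bigr|\leq 2s\Delta_i\qquad\bigl(i\in[p]\bigr)$$
holds componentwise, and such that $\pi_i\cap Z$ consists of at most $\gamma(s+1)\lceil p_Zx_{iZ}\rceil$ runs for every cluster $i$ and zone $Z$.
\end{theorem}

We conclude this section with two remarks. First, it matters that each cluster is judged by its own features only. If every $U_i$ had to contain a share $1/p$ of all $sp$ features, then features supported on distinct items would force $\Omega(sp^2)$ cuts. Second, our constants are large. The proof gives $\gamma(s)=O(s^{44})$, and the degree of the running time depends on $s$. We have not tried to optimize either, and we do not know whether $\gamma(s)=O(s)$ is possible.

\section{Proofs}

We use two results from the literature. The first will be applied only to a bounded number of measures at a time.

\begin{proposition}[\cite{sw-85}]\label{prop:sw}
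For any $N$ non-atomic probability measures on an interval and any $\rho\in[0,1]$, there is a union of at most $N$ intervals to which each of the measures assigns the value $\rho$.
\end{proposition}

\begin{proposition}[\cite{mss-18,c-16}]\label{prop:exp}
For all $p\geq1$ and $D\geq3$ there is a sum $A$ of $D$ permutation matrices of order $p$ such that $\|A^Tz\|_2\leq2\sqrt D\,\|z\|_2$ for all $z$ orthogonal to the all-ones vector. It can be computed in deterministic polynomial time.
\end{proposition}

We also need the rounding method of Beck and Fiala \cite{bf-81}, in a form that goes back to \cite{k-87}. We include the short proof.

\begin{lemma}\label{lem:round}
Let $X_1,\dots,X_q$ be random vectors, each given by an explicit list of outcomes with positive probabilities and with costs. Suppose all outcomes have $\ell_1$-norm at most $t$. One can choose in polynomial time one outcome of each $X_k$ such that their sum differs from $\sum_k\mathbb{E}X_k$ by at most $2t$ in each coordinate, and their total cost is at most the expected total cost.
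\end{lemma}

\begin{proof}
Treat the probabilities as variables. Suppose that $f>0$ of them are {\em floating}, that is, strictly between $0$ and $1$. At most $f/2$ of the $X_k$ have a floating variable. Call a coordinate active if its absolute values on the floating outcomes sum to more than $2t$. Fewer than $f/2$ coordinates are active. So the floating variables can be moved along a line that preserves the total probability of each $X_k$ and all active coordinates of $\sum_k\mathbb{E}X_k$. Move in a direction that does not increase the cost until a variable reaches $0$ or $1$, and repeat. Once a coordinate is inactive, it changes by at most $2t$.
\end{proof}

In Lemmas \ref{lem:grid} to \ref{lem:sparse}, all shares are $1/p$. We use the constants
$$\kappa=600s^2,\qquad D=10^5\kappa s,\qquad m=(1280s^2D^2)^2,\qquad L=10^4\kappa sD.$$
Take $A$ from Proposition \ref{prop:exp}, and let $\Nb(i)=\{k:A_{ik}>0\}$. If $S\subset[p]$ and $|S|\leq p/D$, then the sum of the rows of $A$ indexed by $S$ has coordinate sum $D|S|$ and squared length at most $D^2|S|^2/p+4D|S|\leq5D|S|$. By the Cauchy--Schwarz inequality, it has at least $D|S|/5$ nonzero entries. Hall's theorem now yields the only expansion property that we use.
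\begin{equation}\label{eq:hall}
\begin{minipage}{0.82\textwidth}
If $|S|\leq p/D$, there are pairwise disjoint sets $P_i\subset\Nb(i)$, $i\in S$, each of size $D/5$.
\end{minipage}
\end{equation}

Regard each feature as a function on $(0,n]$ that is constant on every item. Let $E_i$ be the real vector space spanned by the features of cluster $i$. Put $E_{ik}=E_i+E_k$ and $E=E_1+\dots+E_p$, so that $\dim E_{ik}\leq2s$ and $\dim E\leq sp$. For an interval $I$, write $g(I)=\int_Ig$.

A {\em grid} $\X$ is a partition of $(0,n]$ into intervals, called {\em cells}. We only consider grids for which
$$\|g\|=\sum_{I\in\X}|g(I)|$$
is a norm on $E$. The {\em sensitivity} \cite{ls-10} of a cell $I$ for a subspace $F\subset E$ is
$$\sigma_F(I)=\max\{|g(I)|:g\in F,\ \|g\|\leq1\},$$
and we abbreviate $\sigma_{ik}=\sigma_{E_{ik}}$. By Auerbach's lemma, $F$ has a basis of unit vectors $g_a$ in which every vector of the unit ball has coefficients in $[-1,1]$. Thus $\sigma_F(I)\leq\sum_a|g_a(I)|$, and
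\begin{equation}\label{eq:sum}
\sum_{I\in\X}\sigma_F(I)\leq\dim F.
\end{equation}

Our first task is to find a small grid in which no cell is important to many clusters. The difficulty is that the norm, and with it every sensitivity, changes whenever a cell is split. We control these changes through the volumes of the unit balls.

\begin{lemma}\label{lem:grid}
There is a grid $\X$ with at most $\kappa p$ cells such that
\begin{equation}\label{eq:light}
\sum_{i,k}\Bigl(\frac1p+\frac{A_{ik}}D\Bigr)\sigma_{ik}(I)\leq12s\qquad(I\in\X).
\end{equation}
For fixed $s$, it can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $d=2s$. For a pair $e=(i,k)$ put $w_e=1/p+A_{ik}/D$. Then $\sum_ew_e=2p$.

{\em Admissible grids.} The functionals $g\mapsto g((0,t])$, $t\in[n]$, span the dual of $E$. Choose a basis among them in which all of them have coefficients in $[-2,2]$. As in \cite{ak-08}, it is found by polynomially many exchanges, each of which at least doubles the absolute value of a determinant. Call the at most $sp$ points $t$ of this basis {\em anchors}. Cut every item into $8sp^2$ equal {\em slices}. A grid is {\em admissible} if its cells are unions of slices and every anchor is an endpoint of a cell.

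For an admissible grid we have $|g((0,t])|\leq\|g\|$ at every anchor $t$. It follows that $|g(J)|\leq4sp\|g\|$ for every item $J$, and $|g(J)|\leq\|g\|/(2p)$ for every slice $J$. In particular, $\|\cdot\|$ is a norm on $E$, and the norms of two admissible grids differ by a factor of at most $4spn$.

Let $B_e$ be the unit ball of $E_e$; pairs with $E_e=\{0\}$ are ignored. For any interval $J$, let $\lambda_e(J)$ be the mean of $\min\{1,|g(J)|\}$ for $g$ uniformly distributed in $B_e$, and put
$$\tau(J)=\sum_ew_e\lambda_e(J).$$
Then $\tau$ is subadditive, and it is at most $1$ on a slice. Further, $\sum_{I\in\X}\lambda_e(I)\leq1$, so that $\sum_{I\in\X}\tau(I)\leq2p$. For a cell $I$ we claim that
\begin{equation}\label{eq:avg}
\sigma_e(I)\leq2d\,\lambda_e(I).
\end{equation}
Let $\sigma=\sigma_e(I)>0$ and note that $\sigma\leq1$. The ball $B_e$ contains the double cone over any of its sections $\{g(I)=t\}$ with apexes at $g(I)=\pm\sigma$. So the density of $g(I)$ is at most $d/(2\sigma)$, and the mean of $|g(I)|$ is at least $\sigma/(2d)$, as claimed.

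{\em Local search.} Start with the grid that is cut at the anchors only. Let $\theta=1/(34d^2)$, and apply the following moves for as long as possible. All conditions refer to the grid before the move.
\begin{itemize}
\item {\em Split} a cell $I$ with $\tau(I)>3$ into two cells with $\tau\geq1$. To do so, cut off the shortest initial union of slices with $\tau\geq1$. It has $\tau\leq2$, so the rest has $\tau\geq1$.
\item {\em Merge} two adjacent cells $I',I''$ if their common endpoint is not an anchor, $\tau(I')+\tau(I'')\leq\theta$, and $\sigma_e(I'),\sigma_e(I'')\leq1/4$ for all $e$.
\end{itemize}
We use the potential
$$\Psi=\sum_{I\in\X}\min\{1,\tau(I)\}-3\sum_ew_e\ln\vol B_e .$$
A star marks quantities after a move, and $v_e=|\ln\vol B_e^*-\ln\vol B_e|$.

In a split, $B_e^*\subset B_e$. Evaluated with the old $\tau$, the first sum in $\Psi$ grows by $1$. For $g\in B_e$ we have $\sum_{I\in\X^*}\min\{1,|g(I)|\}\leq3$. Hence, with $t^+=\max\{t,0\}$,
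$$\sum_{I\in\X^*}\bigl(\lambda_e(I)-\lambda^*_e(I)\bigr)^+\leq\frac{3\vol(B_e\setminus B_e^*)}{\vol B_e}\leq3v_e.$$
So passing from $\tau$ to $\tau^*$ costs at most $3\sum_ew_ev_e$, which is what the second term of $\Psi$ gains. Thus $\Psi$ grows by at least $1$.

In a merge, let $\delta_e=\sigma_e(I')+\sigma_e(I'')\leq1/2$. Then $B_e\subset B_e^*\subset(1-\delta_e)^{-1}B_e$. This gives $v_e\leq2d\delta_e$, and $\sum_ew_ev_e\leq4d^2\theta$ by \eqref{eq:avg}. Every other cell has $\lambda_e^*(I)\geq(1-v_e)\lambda_e(I)$. So the first sum in $\Psi$ drops by at most $\theta+\sum_ew_ev_e$, and $\Psi$ drops by at most $\theta+16d^2\theta\leq1/2$.

There are never more merges than splits, and over all admissible grids $\Psi$ varies by at most $2p+6pd\ln(4spn)$. The search therefore stops after polynomially many moves. Each move requires maxima and integrals of piecewise linear functions over polytopes of dimension at most $d$. For fixed $s$, these are computed exactly in polynomial time by triangulating a hyperplane arrangement.

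{\em The final grid.} All cells have $\tau(I)\leq3$, which together with \eqref{eq:avg} gives \eqref{eq:light}. Consider the points between adjacent cells. At most $sp$ of them are anchors. By \eqref{eq:sum} for $F=E$, at most $8sp$ of them border a cell with $\sigma_e(I)>1/4$ for some $e$. All others have $\tau(I')+\tau(I'')>\theta$, so there are at most $4p/\theta=544s^2p$ of them. This leaves at most $\kappa p$ cells.
\end{proof}

We fix this grid from now on. Next, we choose for each $k\in[p]$ a small weighted sample of cells that serves all clusters $i$ with $k\in\Nb(i)$. The sampling follows the empirical method for subspaces of $\ell_1$; see \cite{sch-87,ls-10}.

\begin{lemma}\label{lem:sample}
There are nonnegative vectors $b_1,\dots,b_p\in\mathbb{Q}^{\X}$, computable in polynomial time for fixed $s$, with the following properties.
\begin{enumerate}
\item[(a)] Each $b_k$ has at most $m$ nonzero entries, and each cell lies in the support of at most $18\kappa m$ of the $b_k$.
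\item[(b)] If $k\in\Nb(i)$ and $g\in E_{ik}$, then
$$\sum_Ig(I)^+\leq\sum_Ib_k(I)g(I)^++\frac{\|g\|}{20}.$$
\item[(c)] Let $a_{kl}=\sum_Ib_k(I)\sigma_{kl}(I)$. All of the sums $\sum_kb_k(I)$, $\sum_ka_{kl}$ and $\sum_la_{kl}$ are at most $18\kappa p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_k(I)=\frac1{2sD}\sum_iA_{ik}\sigma_{ik}(I)$. Then $\sum_Iq_k(I)\leq1$ by \eqref{eq:sum}, and $\sum_kq_k(I)\leq6$ by \eqref{eq:light}. For each $k$, make $m$ independent draws. A draw gives the cell $I$ with probability $q_k(I)$, and nothing with the remaining probability. Let $\nu_k(I)$ count how often $I$ is drawn. Put $b_k(I)=\nu_k(I)/(mq_k(I))$, or $b_k(I)=0$ if $q_k(I)=0$. Note that $\mathbb{E}b_k(I)\leq1$.

Let $k\in\Nb(i)$, and let $g$ range over the unit ball of $E_{ik}$. Then $|g(I)|\leq2sDq_k(I)$ for all $I$. Put $\xi_t(g)=g(I)/q_k(I)$ if draw $t$ gives $I$, and $\xi_t(g)=0$ if it gives nothing. Thus $\xi_t$ is linear in $g$, $|\xi_t(g)|\leq2sD$, and $\mathbb{E}\,\xi_t(g)^+=\sum_Ig(I)^+$. Let $\varepsilon_t$ be independent random signs. Symmetrization and the contraction principle \cite[Theorem 4.12]{lt-91} cost a factor $2$ each and give
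\begin{align*}
\mathbb{E}\sup_g\Bigl|\sum_Ig(I)^+-\sum_Ib_k(I)g(I)^+\Bigr|
&\leq\frac4m\,\mathbb{E}\sup_g\Bigl|\sum_{t=1}^m\varepsilon_t\xi_t(g)\Bigr|\\
&\leq\frac4m\cdot2s\cdot2sD\sqrt m=\frac1{80D}.
\end{align*}
For the second inequality, we bound the supremum by the sum over an Auerbach basis, and each summand by its standard deviation. At most $D$ clusters $i$ have $k\in\Nb(i)$. So by Markov's inequality, $b_k$ violates (b) with probability at most $1/4$.

Now consider the nonnegative vector
$$X_k=\bigl(b_k/p,\ \nu_k/m,\ (a_{kl}/p)_{l\in[p]}\bigr).$$
By \eqref{eq:sum}, $\mathbb{E}a_{kl}\leq2s$. Hence $\mathbb{E}\|X_k\|_1\leq\kappa+1+2s\leq2\kappa$, and every coordinate of $\sum_k\mathbb{E}X_k$ is at most $\max\{6,2s\}\leq\kappa$. With probability at least $1/2$, the vector $b_k$ satisfies (b) and $\|X_k\|_1\leq8\kappa$. Conditioning on this event at most doubles each coordinate of $\mathbb{E}X_k$.

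Apply Lemma \ref{lem:round} to the conditioned vectors. It returns outcomes for which every coordinate of $\sum_kX_k$ is at most $2\kappa+16\kappa$. This proves (a) and the first two bounds in (c). The third follows from $\|X_k\|_1\leq8\kappa$.

For fixed $s$, there are polynomially many outcomes of the $m$ draws, and (b) is a piecewise linear inequality in fixed dimension. So the conditioned distributions can be listed in polynomial time.
\end{proof}

We use the samples to reserve a sparse set $\Gamma_0$ of positions in a matrix with rows $[p]$ and columns $\X$. Let $\rho_k(I)=\sum_i\sigma_{ik}(I)$. By \eqref{eq:light}, the mean of $\rho_k(I)$ over $k$ is at most $12s$. As $A/D$ is doubly stochastic, for each cell $I$ at least $p/2$ indices $a\in[p]$ satisfy
\begin{equation}\label{eq:typical}
\sum_kA_{ak}\,\rho_k(I)\leq24sD.
\end{equation}
Go through the cells, and let $a(I)$ be such an index that has been used least often so far. There are at most $\kappa p$ cells, so no index is used more than $2\kappa$ times. Define
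$$\Gamma_0=\{(i,I):b_k(I)>0\text{ for some }k\in\Nb(i)\}\ \cup\ \{(k,I):k\in\Nb(a(I))\}.$$
Each row contains at most $Dm+2\kappa D$ positions of $\Gamma_0$, and each column at most $18\kappa Dm+D$. Both numbers are at most $36\kappa Dm$.

Let $\mathcal H$ be the space of all matrices $h$ with entries
$$h_i(I)=g_i(I)+u(I),\qquad g_i\in E_i,\quad u\in\mathbb{R}^{\X}.$$
These are the linear combinations of the balancing constraints and the assignment constraints. We write $\|h_i\|=\sum_I|h_i(I)|$ and $H=\sum_i\|h_i\|$. The term $u$ cancels in a difference of two rows, and therefore
\begin{equation}\label{eq:diff}
|h_i(I)-h_k(I)|\leq\sigma_{ik}(I)\bigl(\|h_i\|+\|h_k\|\bigr).
\end{equation}
The next lemma is the core of the proof. It says that if $h$ is nonpositive on $\Gamma_0$, then its positive part cannot be concentrated on a small fraction of the rows and columns.

\begin{lemma}\label{lem:spread}
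Let $h\in\mathcal H$ be nonpositive on $\Gamma_0$. Let $S\subset[p]$ and $T\subset\X$ have at most $p/(5000sD)$ elements each. Then the positive entries $h_i(I)$ with $i\in S$ or $I\in T$ sum to at most $H/5$.
\end{lemma}

\begin{proof}
We begin with the columns. Apply \eqref{eq:hall} to the set $\{a(I):I\in T\}$. By \eqref{eq:typical}, for each $I\in T$ there is a set $Q_I\subset P_{a(I)}$ of $D/10$ indices $k$ with $\rho_k(I)\leq240s$. Every $k$ lies in at most $2\kappa$ of the sets $Q_I$. Put
$$\beta_i=\frac{10}D\sum_{I\in T}\sum_{k\in Q_I}\sigma_{ik}(I),\qquad S'=S\cup\{i:\beta_i>1/20\}.$$
Since $\sum_i\beta_i\leq240s|T|$, we have $|S'|\leq|S|+4800s|T|\leq p/D$.

For $k\in Q_I$ we have $h_k(I)\leq0$, so $h_i(I)^+$ is bounded by the right-hand side of \eqref{eq:diff}. Averaging over $k\in Q_I$ and summing gives
\begin{align}
\sum_{i\notin S'}\sum_{I\in T}h_i(I)^+&\leq\sum_{i\notin S'}\beta_i\|h_i\|+\frac{10}D\sum_{I\in T}\sum_{k\in Q_I}\rho_k(I)\|h_k\|\nonumber\\
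&\leq\frac H{20}+\frac{4800\kappa s}DH\leq\frac H{10}.\label{eq:cols}
\end{align}

It remains to treat the rows in $S'$. Let $Y_k=\sum_Ib_k(I)|h_k(I)|$. We compare row $k$ with every row $l$ by \eqref{eq:diff} and average over $l$. With Lemma \ref{lem:sample}(c), this yields
\begin{equation}\label{eq:Y}
\sum_kY_k\leq\frac1p\sum_{k,l}\Bigl(\sum_Ib_k(I)|h_l(I)|+a_{kl}\bigl(\|h_k\|+\|h_l\|\bigr)\Bigr)\leq54\kappa H.
\end{equation}
Apply \eqref{eq:hall} anew, now to $S'$. Let $i\in S'$ and $k\in P_i$, and put $g=g_i-g_k\in E_{ik}$, so that $g(I)=h_i(I)-h_k(I)$. On the support of $b_k$ we have $h_i(I)\leq0$, and hence $g(I)^+\leq|h_k(I)|$. By Lemma \ref{lem:sample}(b),
$$\sum_Ih_i(I)^+\leq\sum_Ig(I)^++\|h_k\|\leq Y_k+2\|h_k\|+\frac{\|h_i\|}{20}.$$
Average over $k\in P_i$ and sum over $i\in S'$. The sets $P_i$ are disjoint, so \eqref{eq:Y} gives
$$\sum_{i\in S'}\sum_Ih_i(I)^+\leq\frac5D(54\kappa+2)H+\frac H{20}\leq\frac H{10}.$$
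Together with \eqref{eq:cols}, this proves the claim.
\end{proof}

We now complete $\Gamma_0$ to the support of an exact fractional assignment. The method is the nearest-point iteration behind the colorful Carath\'eodory theorem \cite{b-82,bo-97}. Lemma \ref{lem:spread} supplies an improving position outside the rows and columns that are already full, with a margin large enough for polynomial convergence.

\begin{lemma}\label{lem:sparse}
Let $K(s)=L+36\kappa Dm$. There is a nonnegative matrix $y\in\mathbb{Q}^{[p]\times\X}$ with at most $K(s)$ nonzero entries in each row and each column such that
\begin{equation}\label{eq:frac}
\sum_iy_i(I)=1\quad(I\in\X),\qquad\sum_Iy_i(I)W_i(I)=\frac1pW_i((0,n])\quad\bigl(i\in[p]\bigr).
\end{equation}
For fixed $s$, it can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $M=|\X|$, let $y^0$ be the matrix with all entries $1/p$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. Then \eqref{eq:frac} is equivalent to $\Pi(y^0-y)=0$. Note that $\dim\mathcal H\leq sp+M\leq2\kappa p$.

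We maintain a set $\Gamma_1$ with at most $L$ positions in each row and each column, starting with $\Gamma_1=\emptyset$. In each round, minimize $\|\Pi(y^0-y)\|_2$ over all $y\geq0$ supported in $\Gamma_0\cup\Gamma_1$. By Carath\'eodory's theorem for cones, we may take a minimizer with at most $2\kappa p$ nonzero entries. Delete from $\Gamma_1$ all positions at which it vanishes. If $h=\Pi(y^0-y)$ is zero, we are done.

Otherwise, optimality implies that $h\leq0$ on $\Gamma_0$ and that $h$ vanishes on the support of $y$. So $\langle h,y^0\rangle=\langle h,y^0-y\rangle=\|h\|_2^2>0$, and the positive entries of $h$ sum to more than $H/2$. Let $S$ and $T$ be the sets of rows and of columns that contain $L$ positions of $\Gamma_1$. Each has at most $2\kappa p/L=p/(5000sD)$ elements. By Lemma \ref{lem:spread}, there is a position $(i,I)$ with $i\notin S$, $I\notin T$ and
$$\eta:=h_i(I)\geq\frac H{4pM}\geq\frac{\|h\|_2}{4pM}.$$
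Add it to $\Gamma_1$, which keeps the bound $L$. Increasing $y_i(I)$ by $\eta$ lowers $\|h\|_2^2$ by at least $\eta^2$. So the squared minimum shrinks by a factor of $1-(4pM)^{-2}$ or better in every round.

The squared minimum is initially at most $M$. In every round, it is the squared distance from $\Pi y^0$ to the span of some columns of the rational matrix $\Pi$. It is therefore a rational number of polynomial encoding length, with a bound that does not depend on the round. Hence it is zero after polynomially many rounds. Each round solves a convex quadratic program, which takes polynomial time \cite{ktk-80}.
\end{proof}

With these preparations, we prove the theorems of Section 2.

\begin{proof}[{\bf\em Proof of Theorem \ref{thm:main}}]
We first pass to equal shares. Split each positive share $\alpha_i$ into $\lceil p\alpha_i\rceil$ equal portions, and add portions of size $0$ until there are $2p$ in all. Every portion has size at most $1/p$. Order the portions so that, for each $t$, the first $t$ of them sum to within $1/(2p)$ of $t/(2p)$. For this it suffices to continue with a portion of size at most $1/(2p)$ when the current sum is at least $t/(2p)$, and with one of size at least $1/(2p)$ otherwise.

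Lay the portions out on $[0,1]$ in this order, and cut $[0,1]$ into $p$ equal {\em bins}. Portion $t$ lies between $(t-2)/(2p)$ and $(t+1)/(2p)$. So each bin overlaps at most four portions in positive length, and each portion overlaps at most two bins. Let $\vartheta_{ib}$ be $p$ times the length of bin $b$ covered by portions of cluster $i$. Then $\sum_i\vartheta_{ib}=1$ and $\sum_b\vartheta_{ib}=p\alpha_i$.

Treat bin $b$ as a cluster with the at most $4s$ features of the clusters $i$ with $\vartheta_{ib}>0$. Lemma \ref{lem:sparse} gives a grid and a matrix $y$ for these $p$ bins, with the bound $K=K(4s)$. Put $\bar y_i(I)=\sum_b\vartheta_{ib}y_b(I)$. The columns of $\bar y$ sum to $1$, and
\begin{equation}\label{eq:bar}
\sum_I\bar y_i(I)W_i(I)=\alpha_iW_i((0,n])\qquad\bigl(i\in[p]\bigr).
\end{equation}
Row $i$ has at most $2K\lceil p\alpha_i\rceil$ nonzero entries, and each column at most $4K$.

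We divide each cell $I$ separately among the $q\leq4K$ clusters with $\bar y_i(I)>0$, by the recursion of \cite{sn-19}. The positive and negative parts of their features define at most $2sq$ measures on $I$; we discard the zero measures and normalize the others. Split the $q$ clusters into two groups of nearly equal size. By Proposition \ref{prop:sw}, at most $4sq$ cuts give each group its combined share of all these measures. Concatenate the pieces of each group and recurse. After at most $4sq\lceil\log_2q\rceil$ cuts, each cluster $i$ has a part of $I$ of weight exactly $\bar y_i(I)W_i(I)$.

For fixed $s$, this number of cuts is bounded. So we can try all sequences of owners of the pieces and all choices of the items in which the cuts lie. For each choice, the conditions on the cut points form a linear program. This finds a division of $I$ in polynomial time.

By \eqref{eq:bar}, the divisions of the cells combine to an exact division. In it, $U_i$ has at most
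$$2K\bigl(16sK\lceil\log_24K\rceil+1\bigr)\lceil p\alpha_i\rceil$$
intervals. As $K=O(s^{21})$, we can take $\gamma(s)=O(s^{44})$.
\end{proof}

\begin{proof}[{\bf\em Proof of Theorem \ref{thm:measures}}]
The functions $t\mapsto\mu_{ik}([0,t])$ are continuous. Approximate them uniformly by piecewise linear functions with rational values at the points $j/n$, as $n\to\infty$. Approximate the shares by rational shares with sum $1$, changing only the irrational ones, so that the numbers $\lceil p\alpha_i\rceil$ stay the same. Theorem \ref{thm:main} gives divisions with a uniformly bounded number of intervals. Along a subsequence, the sequence of owners is constant and all endpoints converge. The limit is the required partition.
\end{proof}

\begin{proof}[{\bf\em Proof of Theorem \ref{thm:plans}}]
Add the costs $c_i^j$ as one more feature of cluster $i$. In each zone $Z$, apply Theorem \ref{thm:main} to the $p_Z$ clusters with positive shares $x_{iZ}$. The resulting division has the same weights and the same cost as $x$.

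For item $j$, let $X_j$ be the random vector that chooses cluster $i$ with probability $|U_i\cap(j-1,j]|$. Its coordinates are indexed by all $sp$ features. If $i$ is chosen, the coordinates for the features of $i$ are the entries of $W_i^j$ divided by those of $\Delta_i$ (with $0/0=0$), all other coordinates are $0$, and the cost is $c_i^j$. Lemma \ref{lem:round} with $t=s$ gives a partition with the claimed weights and cost.

An item is only assigned to a cluster that owned a part of it. Consider the items that overlap one interval of $U_i$ within a zone. All but the first and the last lie entirely in $U_i$ and go to cluster $i$. So those that go to cluster $i$ form at most one run.
\end{proof}

\section{Polynomial-time land consolidation}

We now apply these results to the problem of Section 1.1. The items are the lots and the clusters are the farmers. We assume that the lots are numbered along a {\em route}, that is, consecutive lots are neighbors. Then every run is a connected piece of land. A route exists for a rectangular array of fields, and whenever the adjacency graph of the lots is planar and $4$-connected \cite{t-56}. If several routes are needed to cover the region, we concatenate them, at the price of one more piece for each additional route.

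\subsection{Weight-balancing constraints}

If farmer $i$ is entitled to a share $\alpha_i$ of the region, Theorem \ref{thm:plans} with a single zone gives him this share, up to $2s\Delta_i$, in at most $\gamma(s+1)\lceil p\alpha_i\rceil$ pieces. The constraints in \cite{bo-16} are more general. They prescribe arbitrary vectors $B_i^\pm\in\mathbb{Q}^s$ and require
\begin{equation}\label{eq:bounds}
B_i^-\leq\sum_{j\in\pi_i}W_i^j\leq B_i^+\qquad\bigl(i\in[p]\bigr).
\end{equation}
It is NP-hard to decide whether they can be met, even for two farmers \cite{bo-16}, so we continue to allow the deviation $2s\Delta_i$. Further, there is no absolute bound on the number of pieces now: a farmer may insist on all of the best soil, however scattered it is. We therefore compare the total number of runs with the best that is possible.

\subsection{Objective function}

Let lot $j$ have size $\omega_j$ and location $z_j$, and let farmer $i$ have his farmstead at $v_i$. The least-squares objective $(f_1)$ of \cite{bo-16} is the cost with $c_i^j=\omega_j\|v_i-z_j\|_2^2$. The objective $(f_3)$ of that paper is obtained by dividing $c_i^j$ by the original area of farmer $i$. The following applies to any linear cost.

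Given an integer $r\geq1$, we wish to minimize the cost over all partitions that satisfy \eqref{eq:bounds} and have at most $r$ runs in total. Partitions correspond to paths through all layers of the digraph with nodes $(i,j)\in[p]\times[n]$ and arcs from $(i,j)$ to every $(i',j+1)$. Consider a unit flow from the first layer to the last, and let $x_{ij}$ be the flow through $(i,j)$. Then $x$ is a plan. Let $(LP_r)$ be the linear program that minimizes the cost of $x$ subject to
$$B_i^-\leq\sum_jx_{ij}W_i^j\leq B_i^+\qquad\bigl(i\in[p]\bigr)$$
and to a total flow of at most $r-1$ on the arcs with $i\neq i'$. This is a relaxation of our problem.

A {\em jump} of a plan is a pair of consecutive lots whose columns differ. A solution of $(LP_r)$ may have far more than $r$ jumps, each of them small, so Theorem \ref{thm:plans} is not yet of use. The next lemma removes this obstacle. It combines two known devices: basic solutions of linear programs over blocks of items, as in \cite{ag-20}, and repeated halving in which only half of the earlier cuts survive, as in \cite{sw-85}. Let $N=sp+1$, and let $V(x)\in\mathbb{Q}^N$ list the totals $\sum_jx_{ij}W_i^j$ of all farmers and the cost of $x$.

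\begin{lemma}\label{lem:jumps}
Given a feasible solution of $(LP_r)$ with plan $x$, one can compute in polynomial time a plan $x'$ with $V(x')=V(x)$ and at most $(\sqrt r+5\sqrt N)^2$ jumps.
\end{lemma}

\begin{proof}
Decompose the flow into polynomially many paths, say $k$. This writes $x$ as a convex combination of $k$ partitions that have at most $r-1$ jumps on average. Let $q$ be the least power of two with $q\geq kn$. Lay out the coefficients of the combination on $[0,1]$ and cut it into $q$ equal parts. Each part defines a plan, and these $q$ plans have average $x$. Fewer than $k$ of them mix several partitions, so together they have at most $q(r-1)+kn\leq qr$ jumps.

We repeatedly halve the number of plans and keep the average of $V$. Suppose the current plans have $J$ jumps in total. If $J=0$, we return their average. Otherwise, arrange them in pairs, and form one long sequence that contains a copy of the lots $1,\dots,n$ for each pair. A gap between consecutive entries carries the jumps that the two plans have there; gaps between copies carry none. Let $\ell=\sqrt{J/N}$. Scan the gaps, and mark a gap when the number of jumps since the last mark, including its own, exceeds $\ell$. The at most $J/\ell$ marks split the sequence into blocks, each with at most $\ell$ jumps in its interior.

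Give each block $b$ a variable $\zeta_b\in[0,1]$. Replace each pair by a single plan, which within block $b$ equals $\zeta_b$ times the first plan plus $1-\zeta_b$ times the second. Keeping the average of $V$ amounts to $N$ linear equations, and $\zeta\equiv1/2$ satisfies them. Let $n_b$ and $n_b'$ count the jumps of first and of second plans in the interior of block $b$. Choose a vertex of the feasible set that minimizes $\sum_b(\zeta_bn_b+(1-\zeta_b)n_b')$. Its value is at most $J/2$, and at most $N$ of its coordinates are fractional. So the new plans have
$$J'\leq\frac J2+N\ell+\frac J\ell=\frac J2+2\sqrt{NJ}$$
jumps, which implies $\sqrt{J'}\leq\sqrt{J/2}+\sqrt{2N}$. After $\log_2q$ rounds one plan is left, and the square root of its number of jumps is at most
$$\sqrt r+\frac{\sqrt{2N}}{1-1/\sqrt2}\leq\sqrt r+5\sqrt N.$$

It remains to control the encoding lengths. The lists of plans that jump only at prescribed places and have average value $V(x)$ form a polytope, whose description involves only the input and $V(x)$. After each round, we replace the current list by a vertex of this polytope, with its present jumps as the prescribed places.
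\end{proof}

\subsection{Algorithm and efficiency}

Algorithm \ref{algo} collects the steps. Its guarantee is as follows.

\begin{theorem}\label{thm:land}
Suppose the number $s$ of features is fixed, and let $N=sp+1$. The number of farmers, the weights, the bounds, the costs and $r$ are part of the input. In polynomial time, Algorithm \ref{algo} either certifies that no partition with at most $r$ runs satisfies \eqref{eq:bounds}, or returns a partition that
\begin{enumerate}
\item[(i)] costs no more than any partition with at most $r$ runs that satisfies \eqref{eq:bounds},
\item[(ii)] satisfies \eqref{eq:bounds} with $B_i^\pm$ replaced by $B_i^\pm\pm2s\Delta_i$, and
\item[(iii)] has at most $r+10\sqrt{rN}+\bigl(4\gamma(s+1)+26\bigr)N$ runs.
\end{enumerate}
\end{theorem}

\begin{proof}
The plan $x''$ has the same totals and the same cost as an optimal solution of the relaxation $(LP_r)$. So (i) and (ii) follow from Theorem \ref{thm:plans}.

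By Lemma \ref{lem:jumps}, there are at most $r+10\sqrt{rN}+26N$ zones. As $x''$ is a vertex, $\sum_Z(p_Z-1)\leq N$. Hence the numbers $p_Z$ that exceed $1$ sum to at most $2N$. A zone with $p_Z=1$ yields one run. Any other zone yields at most $\gamma(s+1)\sum_i\lceil p_Zx''_{iZ}\rceil\leq2\gamma(s+1)p_Z$ runs. This proves (iii).
\end{proof}

\begin{algorithm}[ht]
\noindent{\bf Input}
\begin{itemize}
\item $n$ lots along a route, with weights $W_i^j$ and costs $c_i^j$
\item $p$ farmers with bounds $B_i^\pm$, and a number $r$ of runs
\end{itemize}
\noindent{\bf Output}
\begin{itemize}
\item A partition of the lots as in Theorem \ref{thm:land}, or `infeasible'
\end{itemize}
\noindent{\bf Algorithm}
\begin{enumerate}
\item Solve $(LP_r)$. If it is infeasible, stop. Otherwise let $x$ be an optimal plan.
\item Compute the plan $x'$ of Lemma \ref{lem:jumps}, and cut the route into zones at its jumps.
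\item Find a vertex $x''$ of the polytope of all plans that are constant on these zones and satisfy $V(x'')=V(x)$.
\item Divide each zone exactly according to $x''$, with the cost as an additional feature (see the proof of Theorem \ref{thm:main}).
\item Assign the lots that were split (see the proof of Theorem \ref{thm:plans}).
\end{enumerate}
\caption{Land Consolidation with Few Pieces}\label{algo}
\end{algorithm}

Suppose that \eqref{eq:bounds} is feasible, as it is when the bounds are placed around the original distribution, and let $r^*$ be the least number of runs of a feasible partition. Running the algorithm with the least $r$ for which $(LP_r)$ is feasible gives $r^*+O_s(\sqrt{r^*p}+p)$ runs. If every farmer has to receive some land, then $r^*\geq p$. The number of runs is then at most a constant times $r^*$, and this factor tends to $1$ as $r^*/p$ grows. The comparison is with the best partition along the given route. We make no claim about the least number of connected pieces over all partitions of the map.

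\end{document}
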